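# Model Existence and Model Checking in the Theme Aspect Argumentation Model: Exact Conditions and Exact Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the theme aspect argumentation model of Arisaka, Nakai, Kawamoto and Ito, an argumentation is fallacious when its interpretation in a Boolean algebra violates a formal constraint. Their main theorem states which argumentation graphs have an interpretation satisfying the eight core constraints. We show that both of its directions need correcting. We then give exact graph conditions for all 128 constraint sets that contain the core, both for finite and for arbitrary complete Boolean algebras. With finitely many themes, the conditions are decidable in polynomial time. When all fifteen constraints have a finite model on a graph with $n$ statements and $m$ themes, the worst-case number of atoms needed is of order $n+\min\{m,n^2\}$. Finally, for interpretations given by circuits that output propositional formulas, we determine the complexity of checking each of the $2^{15}$ constraint sets. Checking all the constraints is $\Pi_2^p$-complete and checking the two redundancy constraints is NP-complete. The previous upper bound was $\Pi_3^p$ in both cases.

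## 1. Introduction

A charge of fallacy depends on how the speaker's words are understood. Arisaka et al. (2022) make this dependence explicit. Their model keeps a graph of statements, attacks and supports apart from its interpretation, and identifies a fallacy with a violated constraint. Eight constraints form the set **Core**. Seven optional ones extend it to **All**.

### 1.1 The big picture

A speaker may answer such a charge by proposing another interpretation. We therefore want to know when *no* interpretation meets the constraints. When one does, we want to know how detailed it must be and how hard it is to check.

### 1.2 The high-level research problem: which graphs have a model?

Theorem 3 of Arisaka et al. states that a graph has a **Core** model iff it meets four graph conditions. (We use the numbering of their revised version, which includes the complexity results.) For **All**, their Proposition 11 states only a necessary condition. Section 4 gives counterexamples to both directions of their Theorem 3, so the question needs an answer even for **Core**.

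### 1.3 A solution to the high-level research problem: scopes and preorders

Each statement has a *scope*, the set of themes in which it can have a meaning. Each theme also induces a preorder on the statements, generated by supports and references. We show that conditions on these two objects decide model existence for every choice of optional constraints.

### 1.4 The low-level research problem: the cost of a model

For $n$ statements and $m$ themes, the algebra constructed by Arisaka et al. has at least $2^{mn}$ atoms, and it is designed for **Core**. They place the checking of **All** in $\Pi_3^p$ (their Theorem 32) and consider an improvement unlikely, because redundancy is defined through minimal subsets. They leave the exact complexity of individual constraints open.

### 1.5 Our solution to the low-level research problem: shared atoms and short certificates

We let all themes share one atom per statement, and add further atoms only to tell aspects apart. For checking, we remove minimality from the test for redundancy and give a short certificate that redundancy is absent.

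### 1.6 Contributions and the structure of the paper

- We correct the characterisation for **Core**. (Section 4)
- For every constraint set between **Core** and **All**, we characterise the graphs that have a model and those that have a finite model. (Section 5)
- We bound the size of finite models for all these sets. The bound is tight up to a constant factor for **All**, and asymptotically exact there when $m\le n^2/4$. (Section 6)
- We classify model checking for every subset of **All**, with the interpretation given by a circuit. (Section 7)

The longer proofs are in *Appendix: proofs*.

## 2. Related Work

### 2.1 Hybrid argumentation models

The closest work is Arisaka et al. (2022), to whom the model and all fifteen constraints are due. We also reuse two of their proof ideas: interpreting statements along a chain, and encoding truth assignments by sets of themes. Arisaka (2024) gives first-order logic a semantics over discussion graphs, but does not treat these constraints.

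### 2.2 Logic-based and bipolar argumentation models

Hunter and Woltran (2013) and Yun et al. (2018) study which attack graphs arise from logical knowledge bases. Hunter (2023) considers how to instantiate graphs that also have supports. Conflicts along support paths are familiar from bipolar argumentation (Cayrol and Lagasquie-Schiex, 2005), and our condition **nca** is in that spirit. The present problem differs in that one interpretation must behave coherently over all sets of themes. Our constructions build on the classical representation of an order by principal down sets (Davey and Priestley, 2002).

### 2.3 Redundancy

Liberatore (2005) studies the complexity of irredundant equivalent subsets of a set of clauses. Here one asks only whether two sets *share* such a subset, which can be decided without finding one.

## 3. Theme Aspect Argumentation Model

We recall the definitions of Arisaka et al. in lighter notation.

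### 3.1 Technical preliminaries

Let $\Theta$ be an at most countable set of *themes*, with $m=|\Theta|$.

**Definition 1 (Typed argumentation graphs).** A *graph* $G$ consists of a finite set $S$ of $n\ge1$ statements, directed edges between statements, and a typing $\Pi$. A statement is one of the following:

- an *ordinary statement* $a$;
- a *pointer* $u.a$ to an ordinary statement $a\in S$, where $u\in\Theta$;
- a *summary pointer* $u.\mathcal C$, where $u\in\Theta$.

Each statement $s$ has a non-empty set $\Pi(s)$ of themes. Each edge $\varepsilon$ is an attack, a support or both, and has a non-empty set $\Theta(\varepsilon)$ of themes drawn from those of its ends. If $t\in\Theta(\varepsilon)$, we speak of a *$t$-edge*, *$t$-attack* or *$t$-support*.

**Definition 2 (Models).** A *model* on $G$ is a complete Boolean algebra $D$ with a function $I$ that assigns a set $I(T,s)\subseteq D$ of *aspects* to each $T\subseteq\Theta$ and $s\in S\cup\{\omega\}$. Here $I(T,\omega)$ holds the aspects of the themes $T$ themselves. The model is *finite* if $D$ is. If $I(T,s)\neq\emptyset$, the *effective aspect* of $s$ is $e(T,s)=\bigwedge I(T,s)$. The empty set has no effective aspect.

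We write $t$ for $\{t\}$ in arguments and subscripts.

A *representation* of $X\subseteq D$ is a non-empty subset of $X$ with the same infimum. It is *minimal* if no proper subset is a representation. Two distinct statements $r,s$ are *$t$-redundant* if $I(t,r)$ and $I(t,s)$ share a minimal representation.

Let $G_t$ consist of the statements typed with $t$ and the $t$-edges between them. Two distinct statements of $G_t$ are:

- *$t$-width-linked* if $G_t$ has an edge between them, or edges of one kind (attack or support) from both to a common statement;
- *$t$-depth-linked* if $G_t$ has a directed path from one to the other whose edges are all of one kind.

These are exactly the pairs that lie in a common width-statements-set, respectively depth-statements-set, of Arisaka et al.

### 3.2 The constraints

The first group is required for all $T,T'\subseteq\Theta$ and $s\in S$.

| Constraint | Requirement |
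|---|---|
| **i** | $I(T,s)\subseteq I(T,\omega)$. |
| **vi** | $I(\emptyset,s)=\emptyset$. |
| **bat** | $I(T,\omega)$ is empty or a complete subalgebra of $D$. |
| **pr** | $I(T,s)$ is contained in $I(T\cap\Pi(s),s)$ if $s$ is ordinary, in $I(T\cap(\Pi(s)\cup\{u\}),a)$ if $s=u.a$, and in $I(T\cap(\Pi(s)\cup\{u\}),s)$ if $s=u.\mathcal C$. |
| **mat** | If $T\subseteq T'$, then $I(T,\omega)\subseteq I(T',\omega)$. |
| **manss** | If $T\subseteq T'$ and $s$ is not a summary pointer, then $I(T,s)\subseteq I(T',s)$. |
| **ss** | If $T\subseteq\Pi(s)$ and $e(T,s)$ exists, then $e(T,s)\notin\{0,1\}$. |
| **esr**, **ensr**, **eos** | $I(T,s)$ and $I(T',s)$ have the same intersection with $I(T,\omega)\cap I(T',\omega)$, for $s$ of the form $u.\mathcal C$, $u.a$ and $a$ respectively. |

The second group concerns every edge $\varepsilon=(s',s)$ and every non-empty $T\subseteq\Theta(\varepsilon)$. Each constraint requires that $e'=e(T,s')$ and $e=e(T,s)$ exist, and the following.

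| Constraint | If $\varepsilon$ is an attack | If $\varepsilon$ is a support |
|---|---|---|
| **aass** | $e'\ne e$ | $e',e$ are comparable |
| **das** | $e',e$ are incomparable | $e'=e$ |
| **nwci** | $e'$ is comparable with $e$ or with $\neg e$, and $e'\not>\neg e$ | nothing further |

Finally, **faW** requires that no $t$-width-linked pair be $t$-redundant, for any $t$. The constraint **faD** requires the same of $t$-depth-linked pairs.

Put **Core** = {**aass**, **i**, **vi**, **bat**, **pr**, **mat**, **manss**, **ss**}, **E** = {**esr**, **ensr**, **eos**} and **F** = {**faW**, **faD**}. The set **All** contains all fifteen constraints. An *$\alpha$-model* satisfies every constraint in $\alpha$.

## 4. Core Constraints

Theorem 3 of Arisaka et al. states that $G$ has a **Core**-model iff it satisfies these conditions.

- **tr**: every edge has some theme that types both its ends.
- **nnp**: $u\in\Pi(a)$ for every pointer $u.a$, and $u$ types some statement for every $u.\mathcal C$.
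- **kos**: $\Pi(u.a)\subseteq\Pi(a)$ for every pointer $u.a$.
- **nsa**: no statement attacks itself.

**Proposition 1 (Counterexamples).** *Together, these four conditions are neither sufficient nor necessary for a **Core**-model.*

**Proof.** Take ordinary statements $a,b$ with $\Pi(a)=\{t\}$ and $\Pi(b)=\{t,u\}$, and an attack $(a,b)$ with themes $\{t,u\}$. The four conditions hold. However, **pr** and **vi** force $I(u,a)=\emptyset$, which **aass** forbids.

Next take a single statement $u.\mathcal C$, typed with one theme $t\neq u$, and no edges. It violates **nnp**, yet the everywhere empty interpretation satisfies **All**. □

**Definition 3 ((Graphic) Theme scope constraint).** The *scope* of a statement is given by
$$\Lambda(a)=\Pi(a),\qquad \Lambda(u.a)=(\Pi(u.a)\cup\{u\})\cap\Pi(a),\qquad \Lambda(u.\mathcal C)=\Pi(u.\mathcal C)\cup\{u\}.$$
$G$ satisfies **ts** iff $\Theta(\varepsilon)\subseteq\Lambda(s')\cap\Lambda(s)$ for every edge $\varepsilon=(s',s)$.

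**Theorem 1 (Core satisfaction).** *A graph has a **Core**-model iff it satisfies **nsa** and **ts**.*

**Proof.** This is the case $\alpha=\mathbf{Core}$ of Theorem 2 below. □

**Remark 1.** Suppose **tr** is strengthened so that *every* theme of an edge types both ends. With **kos**, this implies **ts**. The sufficiency direction of the original theorem therefore holds under that strengthening.

## 5. More Constraints

Under **das**, a support forces equal effective aspects. Under **pr**, a statement is at least as strong as a pointer to it. The next definition records what follows by transitivity.

**Definition 4 (Theme preorder).** For $t\in\Theta$, let $\le_t$ be the least preorder on $S$ that contains:

- the *support steps* $s'\le_t s$ and $s\le_t s'$, for every $t$-support $(s',s)$;
- the *pointer steps* $a\le_t p$, for every pointer $p$ to $a$.

**Definition 5 ((Graphic) Order constraints).** Each of the following is required for all $t\in\Theta$.

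- **nca** (no comparable attack): the ends of a $t$-attack are $\le_t$-incomparable.
- **nlb** (no lower bound): the ends of a $t$-attack have no common $\le_t$-lower bound.
- **neW** (no echo in width): if $p$ is a pointer to $a$ and $p\le_t a$, then $p$ and $a$ are not $t$-width-linked.
- **neD** (no echo in depth): the same, with $t$-depth-linked.

**Theorem 2 (Satisfaction, necessary and sufficient conditions).** *Let $\mathbf{Core}\subseteq\alpha\subseteq\mathbf{All}$.*

1. *$G$ has an $\alpha$-model iff it satisfies*
   - ***nsa** and **ts**;*
   - ***nca**, if $\mathbf{das}\in\alpha$;*
   - ***nlb**, if $\mathbf{das},\mathbf{nwci}\in\alpha$.*
2. *$G$ has a finite $\alpha$-model iff it satisfies those conditions and also*
   - ***neW**, if $\mathbf{das},\mathbf{faW}\in\alpha$;*
   - ***neD**, if $\mathbf{das},\mathbf{faD}\in\alpha$.*

Thus **E** never affects existence. Moreover, a graph with a **Core**-model has a finite model of all fourteen constraints other than **das**.

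**Corollary 1 (Deciding model existence).** *For finite $\Theta$ and $\mathbf{Core}\subseteq\alpha\subseteq\mathbf{All}$, the existence of an $\alpha$-model and of a finite $\alpha$-model are decidable in polynomial time.*

**Proof.** For each theme, graph search computes $\le_t$ and the linked pairs. □

**Example 1 (The role of nca).** With one theme, take supports $a_1\to a_2\to a_3\to a_4$ and an attack $a_1\to a_4$. This graph meets all five graph conditions of Arisaka et al., since their fifth, **nss**, inspects only support paths of length at most two. It violates **nca**, so it has no model of **Core** and **das**.

**Example 2 (The role of nlb).** Let $\Pi(a)=\{t,u\}$. Type the pointers $t.a$ and $u.a$ with $t$ and join them by a $t$-attack. Then **nca** holds but **nlb** fails. Two quotations of a consistent statement can be incomparable, but they cannot contradict each other.

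**Example 3 (The role of finiteness).** With one theme $t$, let $t.a$ support $a$. This graph has an **All**-model but no finite one. The reason is that an infinite set of aspects may have no minimal representation.

For finite sets, minimality can be dropped from the definition of redundancy.

**Lemma 1 (Redundancy without minimality).** *Finite sets $X_1,X_2\subseteq D$ share a minimal representation iff $K=X_1\cap X_2$ is non-empty and $\bigwedge K=\bigwedge X_1=\bigwedge X_2$.*

**Proof.** A shared representation $R$ satisfies $R\subseteq K\subseteq X_j$, so $\bigwedge X_j\le\bigwedge K\le\bigwedge R=\bigwedge X_j$. Conversely, the finite set $K$ has a minimal representation. When the three infima agree, it is also a minimal representation of both $X_j$. □

## 6. The Size of Models

**Theorem 3 (Number of atoms).** *Let $\mathbf{Core}\subseteq\alpha\subseteq\mathbf{All}$.*

1. *If $G$ has a finite $\alpha$-model, it has one with at most*
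$$\min\{\,n+m+\lceil\log_2 n\rceil+1,\ \ n^2+2n\,\}$$
*atoms. If $\mathbf{das}\notin\alpha$, it also has one with $3n$ atoms.*
2. *Suppose $\mathbf{eos},\mathbf{das},\mathbf{nwci}\in\alpha$. For all $n\ge4$ and $m\ge1$, some graph with $n$ statements over $m$ themes has a finite **All**-model, while each of its finite $\alpha$-models has*
   - *more than $n+m-2m/n-2$ atoms, if $m\le n^2/4$;*
   - *more than $n^2/4$ atoms, otherwise.*

For the sets in part 2, including **All**, the worst-case number of atoms is therefore of order $n+\min\{m,n^2\}$. For $m\le n^2/4$, it is $(1+o(1))(n+m)$ as $n\to\infty$. The bound $n^2+2n$ holds even for infinitely many themes.

## 7. Computational Complexity

We use the input format of Arisaka et al., and make their polynomial-time computable interpretation part of the input by giving it as a Boolean circuit.

The input consists of $G$, a finite set $\Theta$, a list of propositional variables, and the circuit. The algebra $D$ consists of the formulas in these variables up to equivalence. On input $(T,s)$, the circuit outputs a list of formulas denoting $I(T,s)$. On input $(T,\omega)$, it outputs either such a list or a set of variables, which denotes the subalgebra they generate. Malformed outputs denote the empty list.

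**Definition 6 (Decision problems).** For $\alpha\subseteq\mathbf{All}$, the problem Sat:$\alpha$ asks whether the input is an $\alpha$-model.

Put **H** = {**aass**, **ss**, **das**, **nwci**} ∪ **E** and **L** = {**i**, **bat**, **pr**, **mat**, **manss**}. Then **H**, **L**, **F** and {**vi**} partition **All**. Recall that DP is the class of intersections of an NP language with a co-NP language.

**Theorem 4 (Classification).** *For every $\alpha\subseteq\mathbf{All}$, the complexity of* Sat:$\alpha$ *under polynomial-time many-one reductions is as follows.*

| $\alpha$ meets **H** | $\alpha$ meets **L** | $\alpha$ meets **F** | Sat:$\alpha$ |
|---|---|---|---|
| yes | either | either | $\Pi_2^p$-complete |
| no | yes | yes | DP-complete |
| no | yes | no | co-NP-complete |
| no | no | yes | NP-complete |
| no | no | no | in P |

In particular, Sat:**All** is $\Pi_2^p$-complete, and Sat:{**faW**} and Sat:{**faD**} are NP-complete.

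**Remark 2.** Arisaka et al. already give the $\Pi_2^p$ upper bound without **F**, and note the upper bounds for **vi** and **i**. Their hardness reduction concerns **aass** alone. Its instances all violate **ss**, so it does not establish hardness for the conjunction **Core**. Our reductions ensure that the other constraints of $\alpha$ hold on yes-instances.

## 8. Conclusions

- For every extension of **Core** within **All**, model existence is determined by scopes and reachability in the graph (Theorem 2).
- Whenever such a constraint set has a finite model, it has one with at most $n^2+2n$ atoms. For **All**, the quadratic order cannot be improved (Theorem 3).
- In the circuit format, checking all fifteen constraints has the same complexity as checking the eight core ones (Theorem 4).

### 8.1 Future research directions

Our lower bound on size uses **eos**, **das** and **nwci** together. We have not determined the worst-case size for every smaller constraint set. It also remains to find natural restrictions on interpretations that make checking tractable.

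## Appendix: proofs

### Proof of Theorem 2, necessity

Fix an $\alpha$-model. By **aass**, no statement attacks itself, and both ends $s$ of a $t$-edge have $I(t,s)\ne\emptyset$.

By **pr** and **vi**, $I(t,s)\neq\emptyset$ implies $t\in\Lambda(s)$. This is immediate for ordinary statements and summary pointers. For $p=u.a$ we have
$$I(t,p)\subseteq I(\{t\}\cap(\Pi(p)\cup\{u\}),a),$$
and the right side is empty unless $t\in\Pi(p)\cup\{u\}$ and $t\in\Pi(a)$. Hence **ts** holds. The same inclusion gives
$$I(t,p)\subseteq I(t,a).\tag{1}$$

Now assume $\mathbf{das}\in\alpha$. We claim:
$$\text{if } r\le_t s \text{ and } e(t,s) \text{ exists, then } e(t,r) \text{ exists and } e(t,r)\le e(t,s).\tag{2}$$
For a support step, both effective aspects exist and are equal. For a pointer step, use (1). Induction backwards along a path of steps gives (2). By (2) and **das**, **nca** holds.

Suppose also that $\mathbf{nwci}\in\alpha$, and let $(s',s)$ be a $t$-attack. Its effective aspects are incomparable, so **nwci** leaves only $e(t,s')\le\neg e(t,s)$. That is,
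$$e(t,s')\wedge e(t,s)=0.\tag{3}$$
If $r$ is a common lower bound of $s'$ and $s$, then $e(t,r)=0$ by (2). Consider a path of steps from $r$ to $s$.

- If it has no pointer step, then $e(t,s)=0$, contradicting incomparability.
- Otherwise, its first pointer step starts at an ordinary statement $a$ with $e(t,a)=0$. Since $t\in\Lambda(a)=\Pi(a)$, this contradicts **ss**.

So **nlb** holds.

Finally, let the model be finite, with $\mathbf{das}\in\alpha$. Suppose that $p$ points to $a$, that $p\le_t a$, and that the two are $t$-width-linked or $t$-depth-linked. Both are ends of $t$-edges, so their effective aspects exist. These are equal by (2). By (1) and Lemma 1, the pair is $t$-redundant. Hence **faW** forces **neW**, and **faD** forces **neD**. □

### Proof of Theorem 2, sufficiency, and of Theorem 3(1)

We first isolate what our three constructions have in common.

**Inner-Definition 1 (Carriers).** An *order system* is a family of preorders $\sqsubseteq_T$ on $S$, for non-empty $T\subseteq\Theta$, such that:

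- each preorder contains the pointer steps;
- $\sqsubseteq_{T'}$ is contained in $\sqsubseteq_T$ whenever $T\subseteq T'$.

Write $\langle s\rangle_T=\{r\in S:r\sqsubseteq_T s\}$. A *carrier* for the system consists of a finite set $\Omega\supsetneq S$, subalgebras $B_T$ of the power set $\mathcal P(\Omega)$ that increase with $T\subseteq\Theta$, and pairwise disjoint families $Y_s\subseteq\mathcal P(\Omega)$ for $s\in S$. These must satisfy:

- **(C1)** $Y_s\cap B_T=Y_s\cap B_{T\cap\Lambda(s)}$, and $Y_s\cap B_\emptyset=\emptyset$.
- **(C2)** If $\emptyset\ne T\subseteq\Lambda(s)$, then $Y_s\cap B_T$ is non-empty and the intersection of its members is $\langle s\rangle_T$.

Let $X_s$ be the union of $Y_s$ and all $Y_p$ such that $p$ is a pointer to $s$. The *model of the carrier* is
$$D=\mathcal P(\Omega),\qquad I(T,\omega)=B_T,\qquad I(T,s)=X_s\cap B_T.\tag{4}$$

**Inner-Lemma 1.** *This model satisfies **E** and every constraint of **Core** except possibly **aass**. Moreover, $e(T,s)$ exists iff $T\cap\Lambda(s)\neq\emptyset$, and then*
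$$e(T,s)=\langle s\rangle_{T\cap\Lambda(s)}.\tag{5}$$

**Inner-proof.** The form of (4) gives **i**, **bat**, **mat** and **manss**. It also gives **E**, since both sides of the required equation are $X_s\cap B_T\cap B_{T'}$. Condition (C1) gives **vi**.

A pointer $p$ to $a$ has $\Lambda(p)\subseteq\Lambda(a)$. By (C1), therefore, $I(T,s)$ depends only on $T\cap\Lambda(s)$. This gives **pr** for ordinary statements and summary pointers. For $p=u.a$ and $T'=T\cap(\Pi(p)\cup\{u\})$, it gives $I(T,p)=I(T',p)\subseteq I(T',a)$, which is the remaining case of **pr**.

The existence claim now follows from (C1) and (C2). So does (5) when $s$ is not ordinary. For ordinary $a$, a pointer $p$ to $a$ with $T\cap\Lambda(p)\ne\emptyset$ contributes aspects whose intersection is
$$\langle p\rangle_{T\cap\Lambda(p)}\supseteq\langle a\rangle_{T\cap\Lambda(p)}\supseteq\langle a\rangle_{T\cap\Lambda(a)}.$$
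They do not change the infimum, so (5) holds for $a$ too. Lastly, $s\in e(T,s)\subseteq S\neq\Omega$, which gives **ss**. *Q.E.D.*

Assume from now on that $G$ meets the conditions of Theorem 2(1). By **ts** and (5), an end $s$ of an edge $\varepsilon$ has $e(T,s)=\langle s\rangle_T$ for every non-empty $T\subseteq\Theta(\varepsilon)$.

Effective aspects lie inside $S\ne\Omega$, so none contains the complement of another. Hence **nwci** holds at an attack whenever the two effective aspects are comparable or disjoint.

**Case 1: $\mathbf{das}\notin\alpha$.** Let every $\sqsubseteq_T$ be one fixed linear order on $S$ that puts the ordinary statements first. In the model of any carrier, distinct statements have distinct, comparable effective aspects. With **nsa**, this gives **aass**. It also gives **nwci** and **F**.

**Case 2: $\mathbf{das}\in\alpha$.** Use either of these order systems:

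- **(a)** $\sqsubseteq_T$ is the intersection of the preorders $\le_t$ for $t\in T$;
- **(b)** $\sqsubseteq_T$ is generated by the pointer steps and by both directions of every support $\varepsilon$ with $T\subseteq\Theta(\varepsilon)$.

In both, $\sqsubseteq_t$ equals $\le_t$. Take the model of any carrier, an edge $\varepsilon=(s',s)$, and $t\in T\subseteq\Theta(\varepsilon)$.

- If $\varepsilon$ is a support, its ends are $\sqsubseteq_T$-equivalent, so $\langle s'\rangle_T=\langle s\rangle_T$.
- If $\varepsilon$ is an attack, **nca** gives $s'\in\langle s'\rangle_T\setminus\langle s\rangle_T$ and $s\in\langle s\rangle_T\setminus\langle s'\rangle_T$.

Thus **aass** and **das** hold. Under **nlb**, an attack also has $\langle s'\rangle_T\cap\langle s\rangle_T\subseteq\langle s'\rangle_t\cap\langle s\rangle_t=\emptyset$, so **nwci** holds.

Suppose that $r,s$ are $t$-redundant. Then $X_r\cap X_s\neq\emptyset$. The families $Y$ are pairwise disjoint, so the pair consists of an ordinary statement $a$ and a pointer $p$ to it. Their effective aspects agree, so (5) gives $p\le_t a$. Hence **neW** gives **faW**, and **neD** gives **faD**.

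It remains to construct carriers. All unions that define $\Omega$ below are disjoint. A set *splits* another if it contains some but not all of its points.

**A carrier with $3n$ points, for Case 1.** Put $\Omega=S\cup(S\times\{0,1\})$. Let $B_T$ consist of the sets that split no pair $\{s\}\times\{0,1\}$ with $T\cap\Lambda(s)=\emptyset$. Writing $\langle s\rangle$ for the down set of $s$ in the linear order, put
$$Y_s=\{\langle s\rangle\cup\{(s,0)\},\ \langle s\rangle\cup\{(s,1)\}\}.$$
These families are pairwise disjoint. Each of the two members lies in $B_T$ iff $T\cap\Lambda(s)\neq\emptyset$, and their intersection is $\langle s\rangle$. This gives (C1) and (C2).

**A carrier with $n+m+\lceil\log_2n\rceil+1$ points, for Cases 1 and 2(a), when $m$ is finite.** Choose a set $J$ of $\lceil\log_2n\rceil$ points and an injection $c:S\to\mathcal P(J)$. Put $W=\Theta\cup J\cup\{*\}$ and $\Omega=S\cup W$. Let $B_T$ consist of the sets that do not split $(\Theta\setminus T)\cup\{*\}$. These subalgebras increase with $T$.

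Let $z(s,t)=c(s)\cup\{t\}$. The family $Y_s$ consists of the sets
$$\langle s\rangle_t\cup z(s,t)\quad\text{and}\quad\langle s\rangle_t\cup(W\setminus z(s,t)),\qquad t\in\Lambda(s).$$
From a member $y$ we recover $z(s,t)$, and hence $s$, as whichever of $y\cap W$ and $W\setminus y$ omits $*$. So the families are pairwise disjoint.

Each of the two displayed sets lies in $B_T$ iff $t\in T$, which gives (C1). Their intersection is $\langle s\rangle_t$. In both order systems, $\bigcap_{t\in T}\langle s\rangle_t=\langle s\rangle_T$, which gives (C2).

**A carrier with $n^2+2n$ points, for Case 2(b).** For non-empty $U\subseteq\Theta$, a *$U$-component* is a connected component of the undirected graph on $S$ formed by the supports $\varepsilon$ with $U\subseteq\Theta(\varepsilon)$. The components become finer as $U$ grows.

Put $\Omega_s=\{s\}\times(S\cup\{*\})$ and $\Omega=S\cup\bigcup_s\Omega_s$. Let $B_T$ consist of all unions of the following cells:

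- the singletons of $S$;
- the whole block $\Omega_s$, if $T\cap\Lambda(s)=\emptyset$;
- otherwise, $\{(s,*)\}$ and the sets $\{s\}\times Q$, where $Q$ is a $(T\cap\Lambda(s))$-component.

These subalgebras increase with $T$.

Call $Z\subseteq S$ *closed* if it contains $a$ whenever it contains a pointer to $a$. The family $Y_s$ consists of the sets
$$Z\cup(\{s\}\times Z)\quad\text{and}\quad Z\cup\big(\Omega_s\setminus(\{s\}\times Z)\big),\qquad Z\text{ closed},\ s\in Z.$$
Each splits $\Omega_s$ and meets no other block, so the families are pairwise disjoint.

Put $U=T\cap\Lambda(s)$. Each displayed set lies in $B_T$ iff $U\ne\emptyset$ and $Z$ is a union of $U$-components. This gives (C1). The two displayed sets intersect in $Z$. The closed unions of $U$-components are exactly the down sets of $\sqsubseteq_U$, and the least one containing $s$ is $\langle s\rangle_U$. This gives (C2).

Together with necessity, this proves Theorem 2(2). The algebra $\mathcal P(\Omega)$ has $|\Omega|$ atoms and $3n\le n^2+2n$, so it also proves Theorem 3(1).

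**Infinite models.** Under the conditions of Theorem 2(1) alone, we have built a model of the form (4) that satisfies $\alpha\setminus\mathbf F$. Adjoin a disjoint copy of $\mathbb N$ to $\Omega$, and let $N_k=\{k,k+1,\dots\}$. In (4), replace $B_T$ and $X_s$ by
$$B'_T=\{x\cup N:x\in B_T,\ N\subseteq\mathbb N\},\qquad X'_s=\{x\cup N_k:x\in X_s,\ k\in\mathbb N\}.$$
Each $B'_T$ is a complete subalgebra, and the new interpretation is
$$I'(T,s)=\{x\cup N_k:x\in I(T,s),\ k\in\mathbb N\}.$$
The form (4), emptiness, and the inclusions in **pr** are preserved. Since $\bigcap_kN_k=\emptyset$, the effective aspects are the same subsets of $S$ as before. So $\alpha\setminus\mathbf F$ still holds.

A representation of $I'(t,s)$ must use unboundedly many values of $k$. As $I(t,s)$ is finite, it contains both $x\cup N_j$ and $x\cup N_k$ for some $x$ and some $j<k$. The first can be removed without changing the infimum. Hence no minimal representation exists, and **F** holds. This proves Theorem 2(1). □

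### Proof of Theorem 3(2)

First let $m\le n^2/4$. Let $\ell\ge0$ be the least integer with $\ell(n-\ell+1)\ge m-1$, and put $q=n-\ell$. The value $\lfloor n/2\rfloor$ satisfies this inequality, so $q\ge n/2\ge2$. If $\ell\ge1$, minimality gives
$$(\ell-1)(q+2)<m-1.\tag{6}$$
In all cases, $\ell<2m/n+1$.

**The graph.** List the symbols $t_{i,j}$, for $1\le i\le\ell$ and $0\le j\le q$, lexicographically. The themes are $t_0$ followed by the first $m-1$ of these symbols. By (6), every $t_{i,0}$ is a theme.

The statements $a_1,\dots,a_\ell,b_1,\dots,b_q$ are all ordinary. Each $b_j$ has every theme, and $a_i$ has the themes of the form $t_{i,j}$. The edges are:

- an attack $(b_j,b_k)$ with the single theme $t_0$, for $j<k$;
- a support $(a_i,b_j)$ with the themes among $t_{i,0},\dots,t_{i,j-1}$, for all $i$ and $j\ge1$;
- an attack $(b_j,a_i)$ with the single theme $t_{i,j}$, whenever $j\ge1$ and $t_{i,j}$ is a theme.

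The graph satisfies **nsa** and **ts** and has no pointers. There is no $t_0$-support, and $b_j$ lies on no $t_{i,j}$-support. Hence **nca** and **nlb** hold, and Theorem 2 gives a finite **All**-model.

**The bound.** Take any finite $\alpha$-model and write $B_T=I(T,\omega)$. By **i**, **bat**, **ss** and (3), the elements $e(t_0,b_j)$ are $q$ pairwise disjoint non-zero members of $B_{t_0}$. So $B_{t_0}$ has at least $q$ atoms.

Let $t=t_{i,j}$ be a later theme, and let $T$ be the set of themes before it. We claim that $B_T\subsetneq B_{T\cup\{t\}}$. Inclusion holds by **mat**, so suppose that the two are equal. Then **i** and **eos** give $I(T,a_i)=I(T\cup\{t\},a_i)$. Put $U=T\cap\Pi(a_i)=\{t_{i,0},\dots,t_{i,j-1}\}$. By **manss** and **pr**,
$$I(t,a_i)\subseteq I(T\cup\{t\},a_i)=I(T,a_i)\subseteq I(U,a_i).\tag{7}$$

If $j=0$, the right side of (7) is empty by **vi**. This contradicts **aass**, since $(a_i,b_1)$ is a $t$-support.

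If $j\ge1$, the support $(a_i,b_j)$ has theme set $U$. By **das** and (7), $e(U,b_j)=e(U,a_i)\le e(t,a_i)$. Then **manss** and (3) give
$$e(U\cup\{t\},b_j)\le e(U,b_j)\wedge e(t,b_j)\le e(t,a_i)\wedge e(t,b_j)=0.$$
This contradicts **ss**, and the claim follows.

A proper extension of a finite Boolean algebra has more atoms. So $D$ has at least
$$q+m-1>n+m-2m/n-2$$
atoms.

For $m>n^2/4$, use the graph for $m_0=\lfloor n^2/4\rfloor$ and let the remaining themes type nothing. The same argument gives at least $q+m_0-1>n^2/4$ atoms. □

### Proof of Theorem 4

**Upper bounds.** The constraint **vi** is checked by $n$ evaluations of the circuit.

*The constraints in **L** are in co-NP.* Membership of a formula $x$ in an output value is in co-NP. For a list, non-membership is certified by one assignment per entry that distinguishes the entry from $x$. For a set of variables, it is certified by two assignments that agree on those variables and give $x$ different values.

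Inclusion $V\subseteq V'$ between output values is then also in co-NP:

- If $V$ is a list, test its entries.
- If both are sets of variables, compare those sets.
- If $V$ is given by $k$ variables and $V'$ is a list, reject when the list has fewer than $2^{2^k}$ entries. Otherwise, write out $V$ in polynomial time and test its elements.

A non-empty list is a subalgebra iff it contains the complements and pairwise meets of its entries, which takes polynomially many membership tests. Thus a violation of any constraint in **L** is certified by one or two sets of themes, a statement if needed, and an NP certificate.

*The constraints in **H** are in $\Pi_2^p$.* Once $T$ and $T'$ are fixed, each is decided by polynomially many entailment and membership tests. So it is in $\text{co-NP}^{\text{NP}}=\Pi_2^p$.

*The constraints in **F** are in NP.* The themes $t$ and their linked pairs can be listed in polynomial time. Let $X_1,X_2$ be the aspect sets of one such pair, and $K=X_1\cap X_2$. By Lemma 1, the pair is not redundant iff $K=\emptyset$ or some assignment satisfies all of $K$ but falsifies a member of $X_1$ or $X_2$. Equivalently, one of the following holds:

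- $X_1$ and $X_2$ are disjoint;
- for some $j\in\{1,2\}$ and some assignment $v$, the members of $X_j$ false under $v$ form a non-empty set disjoint from $X_{3-j}$.

Disjointness of two lists is certified by one distinguishing assignment for each pair of entries. So each linked pair has a polynomial-size certificate, and we concatenate these certificates.

The classes NP, co-NP and $\Pi_2^p$ are closed under intersection, and $\Pi_2^p$ contains the other two. All the upper bounds in the table follow.

**Hardness when $\alpha$ does not meet H.** Deciding whether $\varphi$ is satisfiable and $\chi$ is unsatisfiable is DP-complete (Papadimitriou and Yannakakis, 1984). Given $\varphi$ and $\chi$, take a fresh variable $z$ and put $g=z\wedge\neg\varphi$ and $h=z\wedge\neg\chi$. In $D$, we have $g=z$ iff $\varphi$ is unsatisfiable, and $h=z$ iff $\chi$ is unsatisfiable.

Use two themes $t,u$ and ordinary statements $a,b,c$, with $\Pi(a)=\Pi(b)=\{t\}$ and $\Pi(c)=\{u\}$. The only edge is a $t$-attack $(a,b)$. Define $I$ by this table.

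| $T$ | $I(T,a)$ | $I(T,b)$ | $I(T,c)$ | $I(T,\omega)$ |
|---|---|---|---|---|
| $\emptyset$ | $\emptyset$ | $\emptyset$ | $\emptyset$ | $\{0,1,z,\neg z\}$ |
| $\{t\}$ | $\{z\}$ | $\{g\}$ | $\emptyset$ | $D$ |
| $\{u\}$ | $\emptyset$ | $\emptyset$ | $\{z\}$ | $\{0,1,h,\neg z\}$ |
| $\{t,u\}$ | $\{z\}$ | $\{g\}$ | $\{h\}$ | $D$ |

The constraint **vi** always holds. Each constraint in **F** holds iff $g\ne z$.

If $h=z$, every constraint in **L** holds. If $h\ne z$, then **pr** and **manss** fail at $c$, while **i**, **bat** and **mat** fail because $z\notin I(u,\omega)$.

So each member of **F** holds iff $\varphi$ is satisfiable, and each member of **L** holds iff $\chi$ is unsatisfiable. This gives the NP, co-NP and DP lower bounds.

**Hardness when $\alpha$ meets H.** Deciding the truth of $\Phi=\forall x_1\cdots\forall x_k\,\exists\bar y\,\varphi$, with $k\ge1$ and $\varphi$ propositional, is $\Pi_2^p$-complete (Stockmeyer, 1976).

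Take themes $t_1,\dots,t_{2k}$. For $T\subseteq\Theta$, obtain $\varphi_T$ from $\varphi$ by setting $x_i$ true iff $t_i\in T$. Every assignment to the $x_i$ arises from a set $T$ of size exactly $k$. The algebra $D$ is generated by $\bar y$ and two fresh variables $z,w$.

In the three cases below, all statements and edges have every theme, and $I$ has a circuit that can be constructed in polynomial time.

*Case A: $\alpha$ meets **E**.* Take the statements $a$, $t_1.a$ and $t_1.\mathcal C$, with no edges. Put $\psi_T=z\wedge\neg\varphi_T$. For each statement $s$, define
$$I(T,s)=\begin{cases}\emptyset&|T|\le k,\\ \{z\}&|T|>k,\end{cases}\qquad
I(T,\omega)=\begin{cases}\{0,1\}&|T|<k,\\ \{0,1,\psi_T,\neg\psi_T\}&|T|=k,\\ D&|T|>k.\end{cases}$$
All constraints outside **E** hold. For **mat**, note that distinct sets of size $k$ are incomparable.

We never have $\neg\psi_T=z$, since $\neg\psi_T$ is true when $z$ is false. So, for $|T|=k$, we have $z\in I(T,\omega)$ iff $\varphi_T$ is unsatisfiable.

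If $\Phi$ is true, then $I(T,s)=\{z\}\cap I(T,\omega)$ for all $T$, and **E** holds. Otherwise, choose $T$ of size $k$ with $\varphi_T$ unsatisfiable. The pair $T,\Theta$ then violates all three constraints in **E**.

In the remaining cases, take the statements $s=t_1.\mathcal C$ and $s'=t_2.\mathcal C$, with one attack $(s',s)$. Put $I(T,\omega)=D$ for all $T$, and $I(\emptyset,s)=I(\emptyset,s')=\emptyset$. Then **vi** and **L** hold however the other values are chosen.

*Case B: $\alpha$ does not meet **E** but contains **aass**, **ss** or **das**.* For $T\ne\emptyset$, put
$$I(T,s)=\{z\wedge\varphi_T\},\qquad I(T,s')=\{\neg z\wedge\varphi_T\}.$$
If $\Phi$ is true, these two elements are always disjoint and non-zero, so every constraint outside **E** holds. Otherwise, both are $0$ for some non-empty $T$, and **aass**, **ss** and **das** all fail.

*Case C: $\alpha\cap\mathbf H=\{\mathbf{nwci}\}$.* For $T\neq\emptyset$, put
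$$I(T,s)=\{\neg(z\wedge\varphi_T)\},\qquad I(T,s')=\{\neg z\wedge w\}.$$
Then $e(T,s')<e(T,s)$, so **F** and the comparability clause of **nwci** hold. The other clause fails iff $\neg z\wedge w>z\wedge\varphi_T$, that is, iff $\varphi_T$ is unsatisfiable.

In each case, the constructed input is an $\alpha$-model iff $\Phi$ is true. □
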